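# The Value of Look-Ahead in Partial Service Hosting at the Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an application provider gains from knowing future requests when it can host any of $k+1$ equally spaced, nested fractions of its service at the edge. We use the cost model of Narayana et al., with fetch cost $M$, i.i.d. Bernoulli arrivals, and bounded i.i.d. rents of mean $c$. The forwarding cost is either smooth and strongly convex with an interior optimal level, or linear at the break-even load. The two service models of that work give every online policy the same expected cost. We show that they differ once the future is visible.

If a partial copy serves part of every request, foresight saves $O(1/M)$ per time-slot for every $k$. If it serves some requests in full, and an exact forecast of $W$ time-slots reveals which ones, the optimal saving is $(\Lambda+o(1))\frac cM(\ln N)^{3/2}$ as $N\to\infty$. Here $N=\min\{k,M\}\min\{W,M^{3/2}\}/M^2$ in the strongly convex case, and $M^2$ replaces $M^{3/2}$ in the linear case. The constant $\Lambda$ is universal, and is explicit in terms of a ground-state constant of Otto, Palmieri and Wagner. A simple frame-based policy attains this saving.

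## 1. Introduction

An application provider that rents edge resources must decide how much of its service to keep there. Hosting more reduces the work sent to the cloud but raises the rent, and every increase requires a download. Narayana, Agarwala, Prakash, Karamchandani and Moharir [1] study this trade-off with one partial hosting level. For stochastic arrivals they compare their policy with the optimal *online* policy, and they leave the benefit of further levels open.

They give two meanings to partial hosting. In Model 1, a partial copy computes part of every answer, as when the edge supplies the text of a news page and the cloud supplies its videos. In Model 2, it answers some requests completely and forwards the others, as when the edge holds only some language pairs of a translation service. For the same forwarding curve, an online policy has the same expected cost in both models.

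We ask whether the models remain equivalent for a provider that sees requests in advance, for instance because jobs are booked ahead. We find that they do not, and we determine how the value of a forecast depends on its length and on the number of hosting levels.

### 1.1 Main Contributions

Our results hold for i.i.d. inputs, equally spaced nested levels, exact forecasts, and the two classes of forwarding curves in Assumption 2.

- In Model 1, complete foresight saves $O(1/M)$ per time-slot, however many levels there are.
- In Model 2, we determine the value of a forecast, including its leading constant. The number of levels, the forecast length and the fetch cost enter through the factor $1/M$ and one number $N$. The formula holds whenever $N\to\infty$.
- For strongly convex curves, beating order $1/M$ in Model 2 requires far more than $\sqrt M$ levels and a forecast far longer than $M$. To leading order, $M$ levels and a forecast of length $M^{3/2}$ collect the whole value of foresight.
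- We give a deterministic policy, FrameRenting, that attains the leading constant.

### 1.2 Related Work

RetroRenting was introduced in [2] and extended to one partial level in [1]. The stochastic guarantees in both papers use the online optimum as the benchmark. Prakash, Karamchandani and Moharir [3] allow many levels in Model 1, and for stochastic arrivals they compare with a static policy. We know of no earlier estimate of the stochastic gap between the online and offline optima in this problem.

For adversarial convex costs on a discrete line, Albers and Quedenfeld [4] prove that the optimal competitive ratios are 3 (deterministic) and 2 (randomized), and that a finite prediction window does not improve them. Look-ahead in stochastic systems has been studied for queues [5] and loss networks [6].

Our analysis builds on work about paths in planar noise. Leighton and Shor [7] found the order $\ln^{3/4}$ in minimax matching, and Ding and Wirth [8] found it for the ratio of noise to boundary length. Our exponent $3/2$ has the same origin. Otto, Palmieri and Wagner [9] proved that a limiting constant exists for paths with a quadratic slope cost. Their theorem is our main external input. Sharp asymptotics for the perimeter problem and for minimax matching followed in [10, 11].

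A fetch cost charges only vertical movement, so it has no quadratic approximation at slope zero. We therefore follow an effective cost of slope from one scale to the next. Armegioiu, Goldman, Grotto and Trevisan [12] use a Bellman equation over scales for random matching. The hosting problem also requires us to treat a finite set of levels, the cost of leaving the best level, and policies that see only a moving window of the input.

## 2. System Setup

### 2.1 Request Arrivals and Rent Costs

Time is slotted. Let $X_t$ be the number of requests in time-slot $t$, and let $Z_t$ be the rent for the entire service.

**Assumption 1.** The $X_t$ are i.i.d. Bernoulli with mean $p\in(0,1]$. The $Z_t$ are i.i.d. in $[0,c_{\max}]$ with mean $c>0$, and are independent of the arrivals.

### 2.2 Partial Service Hosting

The hosted fraction $r_t$ lies in $\mathcal R=\{0,1/k,\dots,1\}$, and $r_0=0$. The forwarding curve $g$ decreases from $g(0)=1$ to $g(1)=0$.

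**Model 1.** The service cost in time-slot $t$ is $X_tg(r_t)$.

**Model 2.** Each request has an independent *depth* $U_t$ with $\mathbb P(U_t>r)=g(r)$. The service cost is $X_t\mathbf 1\{U_t>r_t\}$.

With one partial level, this is Model 2 of [1]. The depth extends it to nested levels: it is the position of the requested item in the order in which the service is stored.

### 2.3 Cost Model

The cost $C_t$ of time-slot $t$ is the sum of the service cost, the rent cost $Z_tr_t$, and the fetch cost $M(r_t-r_{t-1})^+$, where $M>1$. Staying at level $r$ has mean cost
$$\varphi(r)=cr+pg(r).$$

**Assumption 2.** One of the following holds.

- *Curved case.* The curve $g$ is $C^2$ with $g'<0<g''$ on $[0,1]$, and $c=-pg'(r^*)$ for some $r^*\in(0,1)$.
- *Flat case.* We have $g(r)=1-r$ and $c=p$. Here we put $r^*=1/2$.

Let $r^\circ$ minimize $\varphi$ over $\mathcal R$, with ties broken towards $r^*$. Then $|r^\circ-r^*|\le1/k$.

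### 2.4 Metric and Goal

A policy has *look-ahead* $W\in\{0,1,\dots,\infty\}$ if $r_t$ depends only on private randomness, the requests and their depths up to time-slot $t+W-1$, and the rents up to time-slot $t+W$. Thus $W=0$ gives the online policies of [1], and $W=\infty$ gives the offline policies. Define
$$\mathrm{OPT}_W=\limsup_{T\to\infty}\frac1T\inf_{\text{look-ahead }W}\mathbb E\sum_{t=1}^TC_t,\qquad \Delta=\mathrm{OPT}_0-\mathrm{OPT}_W .$$
Our goal is to determine $\Delta$ as a function of $(k,M,W)$. The curve $g$, the probability $p$ and the law of the rent are fixed, and constants $C$ may depend on them.

## 3. Our Hosting Policy

Define the useful horizon $H$ and the number $N$ by
$$H=\begin{cases}\min\{W,M^{3/2}\}&\text{(curved)},\\ \min\{W,M^2\}&\text{(flat)},\end{cases}\qquad N=\frac{H\min\{k,M\}}{M^2}.$$
Our policy is a form of fixed-horizon control that returns to the best static level at regular times.

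**Algorithm 1: FrameRenting** (for $W\ge1$)

1. Divide time into frames of $\lfloor H\rfloor$ time-slots.
2. At the start of a frame, read its requests and rents from the forecast.
3. By dynamic programming, find the cheapest schedule that starts from the current level and hosts $r^\circ$ in the last time-slot of the frame. Follow that schedule.

## 4. Analytical Results: Model 1 and Few Levels

Our first result identifies settings in which foresight is worth little. It is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $W$.*

*(a) In Model 1, $\Delta\le C/M$ in the flat case and $\Delta\le C/(M\min\{k,M\})$ in the curved case.*

*(b) In Model 2, $\Delta\le Ck/M$ in the flat case and $\Delta\le C(1+k^2/M)/M$ in the curved case.*

*(c) In both models, if $k$ is fixed and $\varphi$ has a unique minimizer in $\mathcal R$, then $\Delta$ decays exponentially in $M$.*

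Part (c) shows that with three levels and a unique best level, the online and offline benchmarks are exponentially close.

## 5. Analytical Results: Model 2 with Many Levels

We first define the constant in our main result. Let $B$ be a power of two, and let $\beta_1,\dots,\beta_{B-1}$ be independent standard two-sided Brownian motions. By [9, Theorem 2], the limit
$$a=\lim_{B\to\infty}\frac1{B\ln B}\,\mathbb E\max_{h_0=h_B=0}\Big\{\sum_{x=1}^{B-1}\beta_x(h_x)-\frac12\sum_{x=1}^B(h_x-h_{x-1})^2\Big\}$$
exists in $(0,\infty)$, where the maximum is over real sequences $h$. We know no closed form for $a$. Put
$$\Lambda=\frac{\Gamma(1/4)^2}{2\sqrt\pi}\Big(\frac{2a}3\Big)^{3/2}.$$

**Theorem 2.** *Consider Model 2 under Assumptions 1 and 2.*

*(a) As $N\to\infty$, uniformly in $(k,M,W)$,*
$$\Delta=(\Lambda+o(1))\,\frac cM\,(\ln N)^{3/2}.$$

*(b) The long-run saving per time-slot of FrameRenting over $\mathrm{OPT}_0$ satisfies the same formula.*

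*(c) For all $(k,M,W)$, we have $\Delta\le C\ln^{3/2}(2+N)/M$.*

The proof is in Appendix B. In the curved case, the leading term depends on neither $p$ nor $g$. Two special cases follow at once.

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(a) In the curved case, let $k=\lceil M^{\theta_1}\rceil$ and $W=\lceil M^{\theta_2}\rceil$ with $\theta_1,\theta_2\ge0$ fixed. Then*
$$\lim_{M\to\infty}\frac{M\Delta}{c(\ln M)^{3/2}}=\Lambda\Big[\big(\min\{\theta_1,1\}+\min\{\theta_2,\tfrac32\}-2\big)^+\Big]^{3/2}.$$

*(b) In the flat case with $W=\infty$ and $k\le M$, we have $\Delta\sim\Lambda c(\ln k)^{3/2}/M$ as $k\to\infty$.*

In the flat case every level satisfies $\alpha+g(\alpha)=1$. By [1, Theorem 1], the offline optimum has no need for such a level in Model 1. Part (b) shows that in Model 2 these levels multiply the value of foresight by an unbounded factor.

**Remark 1.** The following heuristic explains the exponent. A detour of height $x$ lasting $t$ time-slots can catch a fluctuation of about $\sqrt{xt}$ requests, and costs about $Mx$ to fetch. The useful heights run from $1/\min\{k,M\}$ to $H/M^2$, which gives about $\ln N$ scales. Superpose detours of slope $s$ at all these scales. Their gains add up to about $\sqrt s\ln N$ per time-slot. Their slopes partly cancel, so the fetch cost is only about $Ms\sqrt{\ln N}$. The best $s$ gives a saving of order $(\ln N)^{3/2}/M$.

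## 6. Conclusions

For the i.i.d. inputs and forwarding curves considered here, the two service models of [1] agree online but value foresight differently. In Model 2 the value is asymptotically $\Lambda c(\ln N)^{3/2}/M$, and FrameRenting attains it. We give no convergence rate, so the formula need not be accurate for moderate $N$. Noisy forecasts and levels that are not nested remain open.

## References

[1] V. S. Ch. L. Narayana, M. Agarwala, R. S. Prakash, N. Karamchandani, S. Moharir. Online partial service hosting at the edge. arXiv:2103.00555.

[2] V. S. Ch. L. Narayana, S. Moharir, N. Karamchandani. On renting edge resources for service hosting. arXiv:1912.11300.

[3] R. S. Prakash, N. Karamchandani, S. Moharir. On the regret of online edge service hosting. arXiv:2303.06851.

[4] S. Albers, J. Quedenfeld. Optimal algorithms for right-sizing data centers. arXiv:1807.05112.

[5] J. Spencer, M. Sudan, K. Xu. Queuing with future information. *Ann. Appl. Probab.* 24, 2014.

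[6] R. L. Bray. The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.

[7] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.

[8] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172, 2023.

[9] F. Otto, M. Palmieri, C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471.

[10] X. Cheng, F. Otto, M. Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

[11] X. Cheng, F. Otto, M. Palmieri, A. Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

[12] V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

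[13] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986, Section 7.5.

[14] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118, 2000.

## Appendix A

We use two lemmas to prove Theorem 1. The first identifies the online optimum.

**Lemma 1.** *In both models $\mathrm{OPT}_0\le\varphi(r^\circ)$, with equality if $M\ge2c_{\max}$.*

*Proof.* Staying at $r^\circ$ gives the inequality. Under an online policy, $r_t$ is independent of $(X_t,U_t)$ and $r_{t-1}$ is independent of $Z_t$. The expected rent and service cost of time-slot $t$ is therefore at least $\mathbb E\varphi(r_t)-c_{\max}\mathbb E|r_t-r_{t-1}|$. The fetch cost covers the last term, because $\sum|r_t-r_{t-1}|\le2\sum(r_t-r_{t-1})^+$. ∎

The next lemma bounds what foresight can extract from one random walk. Its proof is the standard overflow estimate for a finite buffer.

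**Lemma 2.** *Let $\zeta_t$ be i.i.d. with mean $-\mu\le0$ and $\mathbb E\zeta_t^2\le\sigma^2$, and let $b>0$. For arbitrary random $u_t\in[0,1]$ with $u_0=0$,*
$$\mathbb E\sum_{t=1}^T\big[\zeta_tu_t-b(u_t-u_{t-1})^+\big]\le T\sigma^2/b .$$
*If also $\mu|\zeta_t|\le\sigma^2$, the right side may be multiplied by $e^{-b\mu/(2\sigma^2)}$.*

*Proof.* Let $Q_0=0$, let $Q_t$ be $Q_{t-1}+\zeta_t$ clipped to $[0,b]$, and let $O_t=(Q_{t-1}+\zeta_t-b)^+$. Then $\zeta_t\le Q_t-Q_{t-1}+O_t$, and
$$\sum u_t(Q_t-Q_{t-1})=\sum(b-Q_{t-1})(u_t-u_{t-1})-u_T(b-Q_T)\le b\sum(u_t-u_{t-1})^+ .$$
It suffices to bound $\mathbb E\sum O_t$.

For differentiable convex $\pi\ge0$ with $\pi(0)=0$, we have $\pi(Q_{t-1}+\zeta_t)\ge\pi(Q_t)+\pi'(b)O_t$. Taking $\pi(x)=x^2$ and summing gives $2b\,\mathbb E\sum O_t\le T\sigma^2$.

For the second claim let $\mu>0$ and $\theta=\mu/\sigma^2$. Then $\mathbb Ee^{\theta\zeta_t}\le1-\theta\mu+\theta^2\sigma^2=1$. Taking $\pi(x)=e^{\theta x}-1-\theta x$ gives $\mathbb E\sum O_t\le T\mu/(e^{\theta b}-1)$. Now use $x/(e^x-1)\le e^{-x/2}$. ∎

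### A.1 Proof of Theorem 1

Let $u^i_t=\mathbf 1\{r_t\ge i/k\}$. Let $\zeta^i_t$ be the service cost saved by the layer $((i-1)/k,i/k]$, minus $Z_t/k$. Then
$$C_t=X_t-\sum_{i=1}^k\Big[\zeta_t^iu_t^i-\frac Mk(u^i_t-u^i_{t-1})^+\Big].$$
By convexity the means $\mathbb E\zeta^i_t=\varphi((i-1)/k)-\varphi(i/k)$ are nonincreasing in $i$. Hence $\varphi(r^\circ)=p-\sum_i(\mathbb E\zeta^i_t)^+$.

Apply Lemma 2 to each layer with $b=M/k$ and $\mu_i=|\mathbb E\zeta_t^i|$. For layers of positive mean use $-\zeta^i$ and $1-u^i$; their initial conditions cost at most $M$ in total. We obtain
$$\Delta\le\frac{k\sigma^2}M\sum_{i=1}^k\exp\Big(-\frac{M\mu_i}{2k\sigma^2}\Big),$$
with $\sigma^2=C/k^2$ in Model 1 and $\sigma^2=C/k$ in Model 2. This gives the flat bounds. In the curved case, a layer at distance at least $j/k$ from $r^*$ has $\mu_i\ge j/(Ck^2)$, and summing the geometric series gives the curved bounds. In (c), every $\mu_i$ is positive. ∎

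## Appendix B

We first solve a path problem in Poisson noise, and then reduce Theorem 2 to it.

### B.1 Paths in Poisson Noise

Let $n$ be large, let $L=\ln n$, and put $\Lambda_0=\Lambda/2$. Let $\Pi$ be a Poisson process on $\mathbb R^2$ of intensity $\nu\ge1$, and let $\xi=(\Pi-\nu\,\mathrm{Leb})/\sqrt\nu$. For a function $y$ on an interval $I$, define
$$S_I(y)=\int_{I\times\mathbb R}\big(\mathbf 1\{u\le y(s)\}-\mathbf 1\{u\le0\}\big)\,\xi(ds\,du).$$
We omit $I$ when it is the whole domain of $y$, and write $\mathrm{TV}$ for total variation.

Fix a length $\ell\in[n/L^3,nL^3]$ and a mesh $w=2^{-J}\ell\in[L^{-1/4},2L^2]$. Then $J\ln2\sim L$. All terms $o(1)$ refer to $n\to\infty$, and are uniform in $\nu,\ell,w$ and the paths involved. An event is *likely* if it fails with probability $O(n^{-20})$.

We use three known results.

**(F1)** With the notation of Section 5, let $\Psi_B(D)$ be the maximum of $B^{-1}\sum_x\beta_x(h_x)$ subject to $h_0=h_B=0$ and $(2B)^{-1}\sum_x(h_x-h_{x-1})^2\le D$. By [9, Theorem 2],
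$$\mathbb E\Psi_B(1)\sim\gamma(\ln B)^{3/4},\qquad\gamma=4(a/3)^{3/4}.$$
By Brownian scaling, $\Psi_B(D)$ has the law of $D^{1/4}\Psi_B(1)$. The Gaussians defining $\Psi_B(1)$ have variance at most 1, so Gaussian concentration gives $\mathbb P(|\Psi_B(1)-\mathbb E\Psi_B(1)|>x)\le2e^{-x^2/2}$.

**(F2)** (Komlós–Major–Tusnády; see [13].) For $U\ge2$, a compensated unit-rate Poisson process can be coupled with a Brownian motion so that their distance on $[0,U]$ exceeds $C\ln U+x$ with probability at most $Ce^{-x/C}$.

**(F3)** ([14, Proposition 3.1].) Let $F$ be an integrable function of the points of $\Pi$ in a set of area $A$. If adding a point changes $F$ by at most $\nu^{-1/2}$, then
$$\mathbb P(|F-\mathbb EF|>x)\le2\exp\big(-\tfrac x2\ln(1+x/A)\big).$$
In particular, $\operatorname{Var}F\le C(1+A)$.

The next lemma controls the noise at a single scale.

**Lemma 3.** *It is likely that every convex polygon $P\subseteq[-n^9,n^9]^2$ with at most four vertices, with any part of its boundary included, satisfies $|\xi(P)|\le C(\sqrt{L|P|}+L)$.*

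*Proof.* For $j\ge0$, let $P_j$ be the convex hull of the vertices of $P$ rounded to $n^{-10-j}\mathbb Z^2$. There are at most $n^{C(j+1)}$ possible pairs $(P_j,P_{j+1})$. The set $P\triangle P_j$ lies in a neighbourhood of $\partial P_j$ that depends only on $P_j$ and has area at most $n^{-j}$.

Bernstein's inequality gives $\mathbb P(|\xi(A)|>\sqrt{2x|A|}+x/\sqrt\nu)\le2e^{-x}$ for each set $A$. By a union bound it is likely that, for all $P$ and $j$, we have $|\xi(P_0)|\le C(\sqrt{L|P|}+L)$ and
$$|\xi(P_{j+1})-\xi(P_j)|\le C\sqrt{(j+1)Ln^{-j}}+C(j+1)L/\sqrt\nu .$$
At $j_0=\lceil\ln\nu/L\rceil$ the neighbourhoods have area at most $1/\nu$, and it is likely that each contains at most $C(j_0+1)L$ points. Sum up to $j_0$ and use $(j_0+1)^2\le C\sqrt\nu$. ∎

On this event, any two affine functions on $I\subseteq[0,\ell]$ that are bounded by $n^9$ satisfy
$$|S_I(y)-S_I(\tilde y)|\le C\Big(L\int_I|y-\tilde y|\Big)^{1/2}+CL.\tag{1}$$

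Let $I$ be a dyadic subinterval of $[0,\ell]$ with $2^{-j}|I|\ge w$. A *$j$-path* on $I$ is a continuous function, bounded by $n^8$, that is affine on each of $2^j$ equal pieces. Its *chord* $\bar y$ is the affine function with the same end values. Write $\langle\cdot\rangle$ for the average over $I$, and put
$$z=\frac{\bar y'}{L^{3/2}},\qquad d=\frac{y'-\bar y'}{L^{3/2}},\qquad D(y)=\tfrac12\langle d^2\rangle,\qquad G_I(y)=\frac{S_I(y)-S_I(\bar y)}{|I|L^{3/2}} .$$

The next lemma transfers (F1) to all chords simultaneously. This lets us use chords that depend on the noise.

**Lemma 4.** *It is likely that the following hold for all such $I$ and $j$.*

*(a) Every $j$-path satisfies $G_I(y)\le(\gamma(j/J)^{3/4}+o(1))D(y)^{1/4}+o(1)$.*

*(b) For every chord bounded by $n^7$ and every $D\in[1/L,L]$, some $j$-path with that chord satisfies $D(y)\le D$ and $G_I(y)\ge(\gamma(j/J)^{3/4}-o(1))D^{1/4}-o(1)$.*

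*Proof.* The case $j=0$ is trivial. Let $B=2^j$ and $w'=|I|/B\ge L^{-1/4}$. By (1), adding an affine function bounded by 1 to both $y$ and $\bar y$ changes $G_I$ by $O(L^{-1/4})$. We may thus assume that the chord has integer end values. This leaves $n^{O(1)}$ triples $(I,j,\bar y)$. Fix one.

Write the value of $y-\bar y$ at the $x$-th node as $w'L^{3/2}h_x$, so that $d=h_x-h_{x-1}$ on the $x$-th piece. On that piece replace $y$ by $\bar y+w'L^{3/2}h_x$. By (1), this changes $G_I$ by at most
$$CL^{-1/4}\big(\langle|d|^{1/2}\rangle+1\big)\le CL^{-1/4}\big(D(y)^{1/4}+1\big).$$
After the replacement, the numerator of $G_I$ is $\nu^{-1/2}\sum_xP_x(\nu w'^2L^{3/2}h_x)$, where the $P_x$ are independent two-sided compensated Poisson processes. Their arguments are at most $\nu n^{10}$ in absolute value.

Apply (F2) on each half-line. Outside an event of any prescribed polynomially small probability, the error per piece is at most $C(\ln\nu+L)/\sqrt\nu\le CL$. After Brownian scaling, we get
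$$G_I(y)=L^{-3/4}B^{-1}\sum_x\beta_x(h_x)+O\big(L^{-1/4}(D(y)^{1/4}+1)\big).$$
By (F1), with the same kind of exceptional probability,
$$L^{-3/4}\Psi_B(D)=\big(\gamma(j/J)^{3/4}+o(1)\big)D^{1/4}$$
for all powers $D$ of $1+1/L$ in $[L^{-2},n^{17}]$. Every $j$-path has $D(y)\le n^{16}$, and for $D\le L$ the maximizer stays within $n^2$ of the chord. Both claims follow for this triple by monotonicity in $D$.

The coupling depends on the triple, but the claims concern only $\Pi$. A union bound finishes the proof. ∎

In Lemmas 5, 7 and 8 we work on the events of Lemmas 3 and 4, and the arguments are deterministic. Let $\delta>0$ be small and fixed, with $1/\delta$ an integer, and let $n$ be large in terms of $\delta$.

The next lemma removes large slope deviations by a stopping argument of Calderón–Zygmund type. Put $\chi_A(x)=\min\{x^2,A|x|\}$.

**Lemma 5.** *Let $y$ be a $j$-path with $j\le\lceil\delta J\rceil$, and let $A\ge\delta$. There is a $j$-path $y^A$ with the same chord, whose deviation $d^A$ is a conditional expectation of $d$, such that $|d^A|\le A$ and*
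$$G_I(y)\le G_I(y^A)+C\delta^{3/4}A^{-3/2}\langle\chi_A(d)\rangle .$$

*Proof.* Start from the partition $\{I\}$. Bisect an interval whenever it is longer than one piece and the averages of $d$ over both halves lie in $[-A,A]$. Let $y^A$ interpolate $y$ on the final partition. Call a final interval *blocked* if it is longer than one piece. The average of $|d|$ over a blocked interval is at least $A/2$.

Repeat the construction with $A_i=2^iA$ for $i\ge0$. The partitions get finer, and $y^{A_i}=y$ for large $i$. Since $\chi_A(x)\ge A|x|-A^2/4$, the average of $\chi_A(d)$ over an interval blocked at $A_i$ is at least $AA_i/4$. Such intervals therefore cover a fraction at most $4\langle\chi_A(d)\rangle/(AA_i)$ of $I$.

The paths $y^{A_i}$ and $y^{A_{i+1}}$ differ only on these intervals. On each of them, the first path is the chord of the second, and the deviation from that chord is at most $3A_i$. Lemma 4(a) gives
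$$G_I(y^{A_{i+1}})-G_I(y^{A_i})\le C\delta^{3/4}A_i^{1/2}\cdot\frac{4\langle\chi_A(d)\rangle}{AA_i}.$$
Sum over $i$. ∎

We now define the effective cost $f(\tau,z)$ of slope $z$ when a fraction $\tau$ of the scales is still available. Put $K=(3/(2a))^3$. Let $\psi$ solve $\psi''=K\psi^3$ with $\psi(0)=\Lambda_0$ and $\psi'(0)=0$. Then $\psi'^2=\frac K2(\psi^4-\Lambda_0^4)$, so $\psi$ blows up at distance
$$\frac{\sqrt{2/K}}{\Lambda_0}\int_1^\infty\frac{du}{\sqrt{u^4-1}}=\frac{\sqrt{2/K}}{\Lambda_0}\cdot\frac{\Gamma(1/4)^2}{4\sqrt{2\pi}}=1$$
from the origin. This identity is what determines $\Lambda$. For $\lambda>0$, define
$$f(\tau,z)=\max_{|q|<1}\big\{\lambda qz-\tau^{3/2}\psi(q)/\lambda\big\}.$$
For every $q\in[0,1)$,
$$\lambda q|z|-\tau^{3/2}\psi(q)/\lambda\le f(\tau,z)\le\lambda|z|,\qquad f(\tau,z)\ge f(\tau,0)=-\tau^{3/2}\Lambda_0/\lambda.\tag{2}$$
Fix $\tau_*\in(0,1)$. In the next two lemmas, constants may depend on $\lambda$ and $\tau_*$, but not on $\delta$.

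**Lemma 6.** *We have $f_\tau=-af_{zz}^{-1/3}$. For $\tau\in[\tau_*,2]$,*
$$f_{zz}\asymp(1+|z|)^{-3/2},\qquad|\partial_z\ln f_{zz}|\le\frac C{1+|z|},\qquad|\partial_\tau\ln f_{zz}|\le C.$$

*Proof.* The maximizer satisfies $\psi'(q)=\lambda^2z\tau^{-3/2}$. Hence
$$\psi(q)=\Big(\Lambda_0^4+\frac{2\lambda^4z^2}{K\tau^3}\Big)^{1/4},\qquad f_\tau=-\frac{3\tau^{1/2}\psi(q)}{2\lambda},\qquad f_{zz}=\frac{\lambda^3}{K\tau^{3/2}\psi(q)^3}.$$
All claims follow from these formulas. ∎

The next lemma shows that optimizing over a fraction $\delta$ of the scales advances $\tau$ by $\delta$.

**Lemma 7.** *Let $j\in\{\lfloor\delta J\rfloor,\lceil\delta J\rceil\}$ and $\tau_*\le\tau\le2-\delta$. For a $j$-path put*
$$\mathrm{err}(y)=G_I(y)-\langle f(\tau,z+d)\rangle+f(\tau+\delta,z).$$

*(a) Every $j$-path satisfies $\mathrm{err}(y)\le C\delta^{5/4}(1+|z|)$.*

*(b) For every chord bounded by $n^7$ with $|z|\le L^{1/4}$, some $j$-path with that chord satisfies $|d|\le1+|z|$ and $\mathrm{err}(y)\ge-C\delta^{5/4}(1+|z|)$.*

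*Proof.* Put $\eta=\delta^{1/4}$, $A=\eta(1+|z|)$, $\kappa=f_{zz}(\tau,z)$, and
$$R(x)=f(\tau,z+x)-f(\tau,z)-f_z(\tau,z)x .$$
Since $\langle d\rangle=0$, Lemma 6 gives
$$\mathrm{err}(y)=G_I(y)-\langle R(d)\rangle-(1+O(\delta))\,a\delta\kappa^{-1/3},\tag{3}$$
where $1/C\le\kappa^{-1/3}\le C(1+|z|)$. It also gives $R(x)=(1+O(\eta))\kappa x^2/2$ for $|x|\le A$. By convexity, $R\ge\kappa\chi_A/4$ everywhere. As $\delta^{3/4}A^{-3/2}\le C\eta\kappa$, Lemma 5 yields
$$G_I(y)\le G_I(y^A)+C\eta\kappa\langle\chi_A(d)\rangle.\tag{4}$$
We also use the identity
$$\max_{D\ge0}\big\{\gamma\delta^{3/4}D^{1/4}-\kappa D\big\}=a\delta\kappa^{-1/3},\quad\text{attained at }D_*=\tfrac13a\delta\kappa^{-4/3}.\tag{5}$$

(a) By (4) and Jensen's inequality,
$$G_I(y)-\langle R(d)\rangle\le G_I(y^A)-(1-C\eta)\langle R(d^A)\rangle\le G_I(y^A)-(1-C'\eta)\kappa D(y^A).$$
By Lemma 4(a) and (5), this is at most $(1+O(\eta))a\delta\kappa^{-1/3}$. Insert this in (3).

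(b) We have $D_*\asymp\delta(1+|z|)^2$, so $D_*\in[1/L,L]$. Take $y$ from Lemma 4(b) with $D=D_*$. Then $\langle\chi_A(d)\rangle\le2D_*$ and $\langle R(d^A)\rangle\le(1+C\eta)\kappa D_*$. By (4) and (5),
$$G_I(y^A)-\langle R(d^A)\rangle\ge(1-C\eta)\,a\delta\kappa^{-1/3}.$$
By (3), the path $y^A$ has the required properties. ∎

Iterating this step solves the path problem.

**Lemma 8.** *Fix $\lambda,\varepsilon>0$. For large $n$:*

*(a) Every $J$-path on $[0,\ell]$ satisfies $S(y)-S(\bar y)-\lambda\mathrm{TV}(y)\le(\Lambda_0/\lambda+\varepsilon)L^{3/2}\ell$.*

*(b) Some $J$-path with $y(0)=y(\ell)=0$ and $|y'|\le C_{\lambda,\varepsilon}L^{3/2}$ satisfies $S(y)-\lambda\mathrm{TV}(y)\ge(\Lambda_0/\lambda-\varepsilon)L^{3/2}\ell$.*

*Proof.* Define $f$ with a parameter $\lambda'$ in place of $\lambda$. For $0\le i\le1/\delta$, let $y_i$ interpolate $y$ at dyadic depth $\lfloor i\delta J\rfloor$, and put $z_i=y_i'/L^{3/2}$. By Jensen's inequality, $\langle|z_i|\rangle\le V:=\mathrm{TV}(y)/(L^{3/2}\ell)$.

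(a) Apply Lemma 7(a) to $y_{i+1}$ on each piece of $y_i$, with $\tau=\tau_*+1-(i+1)\delta$. The sum telescopes, and (2) gives
$$G_{[0,\ell]}(y)\le\lambda'V+(1+\tau_*)^{3/2}\Lambda_0/\lambda'+C\delta^{1/4}(1+V).$$
Choose $\lambda'<\lambda$ close to $\lambda$, then $\tau_*$ small, then $\delta$ small.

(b) Start from $y_0=0$ and construct $y_{i+1}$ from $y_i$ by Lemma 7(b). Since $1+|z_i|\le2^i\le2^{1/\delta}$, the hypotheses of that lemma persist and the slope bound holds. Telescoping and (2) give
$$G_{[0,\ell]}(y)\ge\lambda'qV-\tau_*^{3/2}\psi(q)/\lambda'+\Lambda_0/\lambda'-C\delta^{1/4}(1+V).$$
Choose $\lambda'>\lambda$ close to $\lambda$, then $q<1$ with $\lambda'q>\lambda$, then $\tau_*$ small, then $\delta$ small. ∎

The last lemma extends the upper bound to step functions of any height. Fix $C_0$. Call a finite set $\mathcal Y\ni0$ a *menu* if its consecutive gaps are at most $C_0L^2$ and, when $\nu>1$, at least $L^2/C_0$.

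**Lemma 9.** *Fix $\lambda,\varepsilon>0$, and put $\Theta(\lambda)=(\Lambda_0/\lambda+\varepsilon)L^{3/2}\ell$. Let*
$$G^*(\lambda)=\sup_y\big\{S(y)-\lambda\mathrm{TV}(y)-\varepsilon\|y\|_\infty\big\},$$
*where $y$ ranges over left-continuous step functions from $[0,\ell]$ to a menu. For large $n$, uniformly over menus, $\mathbb E(G^*(\lambda)-\Theta(\lambda))^+\le2$.*

*Proof.* Take $w\in[L^{-1/4},2L^{-1/4}]$. First let $\|y\|_\infty\le2n^5$, and let $\hat y$ be the $J$-path interpolating $y$. On the likely events above, consider a piece $I$ on which $y$ has variation $V$.

- If $\nu=1$, both graphs lie in a rectangle of area $wV$. Bounding its number of points by Lemma 3 gives $|S_I(y)-S_I(\hat y)|\le C(wV+L)$.
- If $\nu>1$, compare both functions with their common initial value. A jump of size $x\ge L^2/C_0$ contributes the noise of a rectangle, which is at most $C(\sqrt{Lx}+L)\le CL^{-1/2}x$. The triangle contributed by $\hat y$ is bounded in the same way. So $|S_I(y)-S_I(\hat y)|\le CL^{-1/2}V$.

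Hence $|S(y)-S(\hat y)|\le o(1)\mathrm{TV}(y)+CL^{5/4}\ell$, and $\mathrm{TV}(\hat y)\le\mathrm{TV}(y)$. Apply Lemma 8(a) with a slightly smaller $\lambda$, and apply (1) to the chord. It is thus likely that all these $y$ satisfy
$$S(y)-\lambda\mathrm{TV}(y)\le(\Lambda_0/\lambda+\varepsilon/2)L^{3/2}\ell+C\sqrt{L\ell\|y\|_\infty}.\tag{6}$$

Let $G_0$ be the supremum defining $G^*$, restricted to $\|y\|_\infty\le n^5$. The last term of (6) is at most $\varepsilon\|y\|_\infty+CL\ell/\varepsilon$, so $G_0\le\Theta$ is likely. By (F3), $\operatorname{Var}G_0\le n^7$. Chebyshev's inequality gives $\mathbb EG_0\le\Theta+2n^{7/2}$, and then the Cauchy–Schwarz inequality gives $\mathbb E(G_0-\Theta)^+\le1$.

For $j\ge1$, let $F_j$ be the supremum of $S(y)-\lambda\mathrm{TV}(y)$ over $\|y\|_\infty\le(j+1)n^5$. Cut this range at menu points, including 0, into at most $6j$ strips of height at most $2n^5$. Clipping $y$ to the strips splits both $S$ and $\mathrm{TV}$ additively, if the noise in each strip is measured from its edge nearest 0. By translation invariance, (6) and (F3), the supremum in each strip has mean at most $2n^4$. Therefore $\mathbb EF_j\le12jn^4$.

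Apply (F3) to $F_j$ with area $4jn^5\ell$. For $x\ge\varepsilon jn^5/2$ it gives $\mathbb P(F_j-\mathbb EF_j>x)\le2e^{-x/n^2}$. So $\sum_j\mathbb E(F_j-\varepsilon jn^5)^+\le1$. The lemma follows from $G^*\le\max\{G_0,\sup_j(F_j-\varepsilon jn^5)\}$. ∎

### B.2 Proof of Theorem 2

Take $n=N$ large and fix $\varepsilon\in(0,1/10)$. Since $M\ge N$, Lemma 1 gives $\mathrm{OPT}_0=\varphi(r^\circ)$. Put $\Phi=\varphi-\varphi(r^\circ)$, which is nonnegative on $\mathcal R$ and vanishes in the flat case. In the curved case $\sqrt M\ge N$, $k\ge N\sqrt M$, and
$$(r-r^*)^2/C-C/k^2\le\Phi(r)\le C(r-r^*)^2.\tag{7}$$
Terms $o(T)$ and $o_T(1)$ refer to $T\to\infty$ with all other parameters fixed, uniformly over policies.

**Embedding.** Let $v(r)=p(1-g(r))$. Generate the requests from i.i.d. uniform variables $Y_t\in[0,1]$, so that time-slot $t$ has a request of depth at most $r$ exactly when $Y_t\le v(r)$. Let $E_t$ be independent unit exponentials, and let $s_t=E_1+\dots+E_t$. The points $(s_t,Y_t)$ form a unit Poisson process on a half-strip, which we extend independently to the plane.

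Represent a schedule by $r(s)=r_t$ for $s\in(s_{t-1},s_t]$, with $r_t=r_T$ for $t>T$. Put
$$\mathcal B(r)=\sum_{t:\,s_t\le T}\big(\mathbf 1\{Y_t\le v(r(s_t))\}-\mathbf 1\{Y_t\le v(r^\circ)\}\big)-c\int_0^T(r(s)-r^\circ)\,ds .$$
Both $s_T$ and the number of points with $s_t\le T$ differ from $T$ by $O(\sqrt T)$ in mean. The total increase of a schedule is half its variation, up to an additive 1. Hence, with variation taken on $[0,T]$,
$$T\varphi(r^\circ)-\mathbb E\sum_{t\le T}C_t=\mathbb E\Big[\mathcal B(r)-\frac M2\mathrm{TV}(r)+\sum_{t\le T}(cE_t-Z_t)r_t\Big]+o(T).$$
Apply Lemma 2 to $\pm(cE_t-Z_t)$ with $b=\varepsilon M/2$. The mean of the last sum is then at most $\frac{\varepsilon M}2\mathbb E\mathrm{TV}(r)+CT/(\varepsilon M)+o(T)$ in absolute value.

**Rescaling.** Put
$$m=\frac M{2c},\qquad\sqrt\nu=\max\Big\{1,\frac M{kL^2}\Big\},\qquad y=\frac m{\sqrt\nu}\big(v(r)-v(r^\circ)\big),$$
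and measure time in units of $m\sqrt\nu$. The Poisson process now has intensity $\nu$. The gaps between the heights of consecutive levels are of order $\min\{M/k,L^2\}$, so these heights form a menu. The horizon becomes $T'=T/(m\sqrt\nu)$, and $H$ becomes $\ell_0=H/(m\sqrt\nu)$. We have
$$N/C\le\ell_0\le CNL^2,\qquad|y|/\ell_0\asymp|r-r^\circ|\,M^2/H.\tag{8}$$

Let $\mathcal F=M\,\mathrm{TV}(r)/(2\sqrt\nu)$ and $\mathcal E=m\int_0^{T'}\Phi(r)$. Then $\mathcal B=\sqrt\nu\,(S(y)-\mathcal E)$. The normalized saving $\Sigma=m\big(\varphi(r^\circ)-\frac1T\mathbb E\sum_{t\le T}C_t\big)$ therefore satisfies
$$\Sigma\le\frac1{T'}\mathbb E\big[S(y)-(1-\varepsilon)\mathcal F-\mathcal E\big]+\frac C\varepsilon+o_T(1),\tag{9}$$
$$\Sigma\ge\frac1{T'}\mathbb E\big[S(y)-(1+\varepsilon)\mathcal F-\mathcal E\big]-\frac C\varepsilon-o_T(1).\tag{10}$$

On every interval, $\mathcal F\ge\mathrm{TV}(y)/C$. Since $v'(r^*)=c$, there is $\rho=\rho(\varepsilon)\in(0,1)$ such that
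$$(1-\varepsilon)\mathrm{TV}(y)\le\mathcal F\le(1+\varepsilon)\mathrm{TV}(y)\tag{11}$$
on every interval where $|r-r^*|\le\rho$. In the flat case (11) always holds.

As $\Lambda_0/m=\Lambda c/M$, parts (a) and (b) follow if every policy has $\Sigma\le(\Lambda_0+O(\varepsilon))L^{3/2}$ and FrameRenting has $\Sigma\ge(\Lambda_0-O(\varepsilon))L^{3/2}$, for large $N$ and $T\to\infty$.

**Upper bound.** Divide time into blocks $I_j$ of length $\ell=\ell_0$. An incomplete last block contributes $o(T)$. A subscript $j$ restricts a quantity to $I_j$. We choose menu heights $b_j$, each independent of the Poisson points in $I_j\times\mathbb R$, such that $D_j=\sup_{I_j}|y-b_j|$ satisfies
$$\mathbb E\sum_jD_j\le C\,\mathbb E[\mathcal F+\mathcal E+T']+o(T).\tag{12}$$

- Suppose $H=M^{3/2}$ in the curved case or $H=M^2$ in the flat case. Take $b_j=0$. By (7) and (8), $|y|\le C\ell(1+m\Phi)$. Averaging over the block gives $\inf_{I_j}|y|\le C(\ell+\mathcal E_j)$. Adding $\mathrm{TV}_j(y)$ proves (12).
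- Otherwise $H=W$, and a block has length $W$ before rescaling. Let $t_j$ be the number of points $s_t$ before $I_j$, and let $b_j$ be the height of $r_{(t_j-W)^+}$. By the look-ahead constraint, $b_j$ depends only on points before $I_j$, on the rents, and on private randomness. Bound $D_j$ by the variation from time-slot $(t_j-W)^+$ to the end of the block. The jump from $r_t$ to $r_{t+1}$ is then counted only for blocks meeting $[s_t,s_{t+W+1}]$. Their expected number is at most $2+(W+1)/W\le4$, and the policy is independent of the $E_t$. This proves (12).

By independence, $\mathbb ES_{I_j}(b_j)=0$. Put $\varepsilon_1=\varepsilon/C$, with $C\ge1$ from (12). The expectation in (9) is then at most $\varepsilon T'+\sum_j\mathbb E\Xi_j+o(T)$, where
$$\Xi_j=S_{I_j}(y)-S_{I_j}(b_j)-\varepsilon_1D_j-(1-2\varepsilon)\mathcal F_j-\tfrac12\mathcal E_j .$$
Let $G_j^*$ and $\Theta$ be as in Lemma 9 with parameter $\varepsilon_1$, for the block $I_j$ and heights measured from $b_j$. That lemma applies conditionally on $b_j$.

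If (11) holds on $I_j$, then $\Xi_j\le G_j^*(1-3\varepsilon)$. If not, we are in the curved case and $|r-r^*|>\rho$ somewhere in the block. There are two possibilities.

- If $|r-r^*|\ge\rho/2$ throughout the block, then $\mathcal E_j\ge\rho^2M\ell/C$ by (7).
- Otherwise $r$ varies by at least $\rho/2$. Then $\mathcal F_j\ge\rho M/(4\sqrt\nu)\ge\rho\sqrt M\ell/C$, because $H\le M^{3/2}$.

In both cases $\Xi_j\le G^*_j(\lambda_1)-\rho^2\sqrt M\ell/C$ for a constant $\lambda_1>0$. Since $\sqrt M\ge N$, the subtracted term exceeds $\Theta(\lambda_1)$ for large $N$. Lemma 9, used for both values of $\lambda$, gives $\mathbb E\Xi_j\le\Theta(1-3\varepsilon)+4$. By (9),
$$\Sigma\le\Big(\frac{\Lambda_0}{1-3\varepsilon}+2\varepsilon\Big)L^{3/2}+o_T(1).$$

**Lower bound.** Over a whole number of frames, FrameRenting is the cheapest schedule that hosts $r^\circ$ at the end of every frame. It suffices to construct one good schedule of this kind, and the construction may use the entire Poisson process.

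Use blocks of length $\ell=\ell_0/L^2$ and a mesh $w\in[L^2,2L^2]$. Call a block *active* if the likely events of Lemmas 3 and 4 hold for it and it contains no point $s_t$ whose time-slot ends a frame. There are about $TL^2/H$ blocks and, in mean, at most $T/\lfloor H\rfloor$ such points. So the expected fraction of active blocks is $1-o(1)$.

On an inactive block put $y=0$. On an active block take the path $\hat y$ of Lemma 8(b) with $\lambda=1+3\varepsilon$. It satisfies $|\hat y|\le C_\varepsilon\ell_0/\sqrt L$, so by (8) it stays within the range of the menu. On each piece, let $y$ be the menu height nearest to the value of $\hat y$ at the left end. Then, on this block:

- By (1), $|S(y)-S(\hat y)|\le C_\varepsilon L^{5/4}\ell$.
- Including the final return to 0, $\mathrm{TV}(y)\le\mathrm{TV}(\hat y)+C\ell$.
- The corresponding level $\tilde r$ satisfies $|\tilde r-r^*|\le o(H/M^2)+2/k$. Hence (11) holds, and $m\Phi(\tilde r)\le C$.

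Define the schedule by $r_t=\tilde r(s_t)$, in the original time units. It hosts $r^\circ$ at the end of every frame. Its step function serves the same requests as $\tilde r$ and has no larger variation. Up to $o(T)$, the two differ in $\mathcal B$ only through the rent integral.

The jumps of $\tilde r$ occur at no more than $T'/w$ deterministic times, and each has size at most $C_\varepsilon L^{3/2}w\sqrt\nu/m$. Passing to the schedule moves each jump back to the preceding point $s_t$, a distance of mean at most 1. The rent integral therefore changes in mean by at most $C_\varepsilon L^{3/2}T/m^2$. This changes $\Sigma$ by at most $C_\varepsilon L^{3/2}/m=o(1)$.

We may thus evaluate (10) at $\tilde r$. For large $N$ this gives
$$\Sigma\ge\Big(\frac{\Lambda_0}{1+3\varepsilon}-2\varepsilon\Big)L^{3/2}-o_T(1).$$
Letting $T\to\infty$, then $N\to\infty$, then $\varepsilon\to0$ proves (a) and (b).

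**Part (c).** By (a), the bound holds for $N\ge N_0$, where $N_0$ is a constant. Let $N<N_0$. If $M<N_0^2$, use $\Delta\le1$. Otherwise, note that $\Delta$ is nondecreasing in $W$, and that raising $W$ by one raises $N$ by at most one. If a larger $W$ brings $N$ into $[N_0,N_0+1]$, then $\Delta\le C/M$ by monotonicity. If none does, then $k<N_0$ in the flat case and $k<N_0\sqrt M$ in the curved case, and Theorem 1(b) gives $\Delta\le C/M$. ∎
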